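# THE ACCURACY OF POISSONIZATION FOR SUPREMA OF EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Klaassen and Wellner (1992) relate the empirical process to the Kac process, and Efron's bootstrap to the Poissonized bootstrap, by coupling a sample of size $n$ with a sample of Poisson size. The two samples differ in about $\sqrt n$ points, and over a Donsker class the centered processes differ by $O_p(n^{-1/4})$ (their proposition 1 and its proof). Tests and confidence bands, however, use only the *law* of a supremum. How much of the coupling error can be seen in that law?

We show that for countable, uniformly bounded Donsker classes the error in law is $O(n^{-1/2})$, in two senses.

(i) The two supremum norms are within Wasserstein distance $O(n^{-1/2})$. This follows from an inequality, with an absolute constant, valid for every countable class with an integrable envelope (theorem 1).

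(ii) The two centered processes give the same probability, up to $O(n^{-1/2})$, to all bands which contain a fixed ball about the origin (theorem 2).

No entropy, symmetry or variance condition is imposed, and the rate cannot be improved. Both conclusions hold almost surely for the two bootstraps (theorem 3). We end with a bound for general random sample sizes independent of the data (theorem 4).

The earlier bounds of this order known to us need finite dimension, finitely many functions, or smooth boundaries; see the remarks in sections 1 and 2. Examples show that our inequality can be obtained neither from a better coupling of the processes nor from Gaussian approximation. The proof uses instead that a supremum is nearly a martingale both when observations are added and when they are deleted.

## 1. The law of a supremum and the size of the sample

Let $X_1,X_2,\ldots$ be iid $P$ on $(A,\mathbf A)$, and let $N_n\sim Poisson(n)$ be independent of them. Throughout, $\mathcal F$ is a countable class of integrable functions whose centered envelope $F=\sup_{f\in\mathcal F}|f-Pf|$ is finite and satisfies $PF<\infty$. In $l^\infty(\mathcal F)$, with norm $\|\cdot\|=\|\cdot\|_{\mathcal F}$, consider

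$$\mathbb S_n=\sum_{i=1}^n(\delta_{X_i}-P),\qquad \mathbb X_n=n^{-1/2}\mathbb S_n,\qquad \mathbb Z_n=n^{-1/2}\Big(\sum_{i=1}^{N_n}\delta_{X_i}-nP\Big),$$

and the centered Kac process

$$\mathbb W_n=\mathbb Z_n-\mathbb Z_n(1)P=n^{-1/2}\mathbb S_{N_n}.$$

Put

$$\alpha_n=n^{-1}E\|\mathbb S_n\|,\qquad \mu_k=E\max_{i\le k}F(X_i).$$

By Jensen's inequality, $\alpha_n$ is nonincreasing and $n\alpha_n$ is nondecreasing.

A *drift* is a function $b:\mathcal F\to R$ which is bounded above. We write

$$\psi_b(x)=\sup_{f\in\mathcal F}\{x(f)+b(f)\}.$$

The norm is obtained by taking $b=0$ on $\mathcal F\cup(-\mathcal F)$. Every convex 1-Lipschitz function on a separable Banach space is also of this form, with $\mathcal F$ contained in the dual unit ball.

For real random variables, let $d_1(U,V)=\sup|E\phi(U)-E\phi(V)|$, the supremum being over 1-Lipschitz $\phi$. This Wasserstein distance equals the $L_1(0,1)$ distance between the two quantile functions. Unless otherwise stated, $K$ is an absolute constant which may change from line to line.

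**Theorem 1.** For every drift $b$ and all integers $n\ge0$, $k\ge1$,

$$d_1\big(\psi_b(\mathbb S_{n+k}),\psi_b(\mathbb S_n)\big)\le K\Big\{E\max_{i\le k}F(X_i)+\frac{k}{n+k}E\|\mathbb S_{n+k}\|\Big\}.\tag{1}$$

For comparison, the natural coupling gives the bound $E\|\mathbb S_k\|$.

**Corollary 1.** With $l=\lceil\sqrt n\,\rceil$,

$$d_1(\|\mathbb W_n\|,\|\mathbb X_n\|)\le Kn^{-1/2}\{\mu_l+E\|\mathbb X_n\|\}.\tag{2}$$

If $\|P\|<\infty$, the same bound holds for $d_1(\|\mathbb Z_n\|,\|\mathbb X_n+\mathbb Z_n(1)P\|)$. For a $P$-Donsker class the bound is $O(n^{-1/2})$ if $F$ is bounded, and $o(n^{-1/2+1/(2q)})$ if $PF^q<\infty$ with $q\ge2$.

**Proof.** Condition on $N_n=m$ and apply (1) on $\mathcal F\cup(-\mathcal F)$, with $b=0$ or with $b(f)=(m-n)Pf$. Then use $\mu_k\le(1+k/l)\mu_l$, $\alpha_{m\vee n}\le\alpha_n$ and $E|N_n-n|\le\sqrt n$. For a Donsker class $\sup_nE\|\mathbb X_n\|<\infty$ (Van der Vaart and Wellner (1996), section 2.3), and $PF^q<\infty$ gives $\mu_l=o(l^{1/q})$. □

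Call a class *standard* if it is finite and its members satisfy $Pf=0$ and $|f|\le1$. Let $\Phi$ be the set of infinitely differentiable $\phi:R\to R$ with $\|\phi^{(j)}\|_\infty\le2^{1-j}$ for all $j\ge1$.

Let $\kappa$ be the probability density proportional to $x^{-4}\sin^4(x/8)$. It is entire of exponential type $1/2$, so Bernstein's inequality gives $\|\kappa^{(j)}\|_1\le2^{-j}$ (Boas (1954), chapter 11). Hence

$$\phi*\kappa\in\Phi\quad\text{and}\quad\|\phi*\kappa-\phi\|_\infty\le K\qquad\text{for every 1-Lipschitz }\phi.\tag{3}$$

**Proof of theorem 1.** By monotone convergence we may take $\mathcal F$ finite, and we may center its members. Write $m=n+k$ and $T_j=\psi_b(\mathbb S_j)$.

Suppose first that $F\le B$. We show that

$$d_1(T_m,T_n)\le K(B+k\alpha_m).\tag{a}$$

By scaling, let $B=1$. If $k>n$, the left side is at most $E\|\mathbb S_k\|\le m\alpha_m\le2k\alpha_m$. If $k\le n$, lemma 1 below, with $U=U'=1$, gives

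$$|E\phi(T_{j+1})-E\phi(T_j)|\le K\alpha_{j+1}\le2K\alpha_m,\qquad \phi\in\Phi,\quad n\le j<m.$$

Summing over $j$ and using (3) proves (a).

In general we may assume $\mu_k>0$. Let $B=2\mu_k$ and $L=\{F>B\}$. With probability at least $1/2$, none of $X_1,\ldots,X_k$ falls in $L$. Decomposing according to the first one that does, we get

$$\mu_k\ge\tfrac12kP(F1_L).\tag{b}$$

Let $Q=P(\cdot\mid L^c)$, and let the $\sigma$-field $\mathbf B$ record which observations fall in $L$ and their values. Then $\delta_{X_i}-P=\xi_i'+\xi_i''$, where

$$\xi_i'=(\delta_{X_i}-Q)1_{L^c}(X_i),\qquad\xi_i''=E(\delta_{X_i}-P\mid\mathbf B).$$

Since $P(L^c)\|Q-P\|\le P(F1_L)$, we have $E\|\xi_i''\|\le2P(F1_L)$. By (b), deleting $\sum_{n<i\le m}\xi_i''$ from $\mathbb S_m$ changes $T_m$ by at most $4\mu_k$ in mean.

After this deletion, condition on $\mathbf B$ and absorb $\sum_{i\le n}\xi_i''$ into the drift. Let $m'$ and $k'$ count the observations in $L^c$ among all $m$ and among the last $k$. These observations are iid $Q$, with centered envelope at most $2B$. Thus (a) bounds the conditional distance by $K(2B+k'\alpha^Q_{m'})$, where $\alpha^Q_j$ is computed under $Q$ and $\alpha_0^Q=0$. Since $E(k'\mid m')=km'/m$,

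$$E\,k'\alpha^Q_{m'}=\frac km\,E\Big\|\sum_{i\le m}\xi_i'\Big\|=\frac km\,E\|\mathbb S_m-E(\mathbb S_m\mid\mathbf B)\|\le2k\alpha_m.$$

This proves (1). □

The main work is in the following lemma. The weight $U$ will be needed in section 2.

**Lemma 1.** Let $\mathcal F$ be standard and $T_j=\psi_b(\mathbb S_j)$. Let $U$ be a bounded measurable function of $X_1,\ldots,X_n$, and $U'$ a bounded measurable symmetric function of $X_1,\ldots,X_{n+1}$. Put

$$\beta=\frac{E\{|U'|\,\|\mathbb S_{n+1}\|\}}{n+1}+E|U'-U|.$$

Then $|E\,U\{\phi(T_{n+1})-\phi(T_n)\}|\le K\beta$ for every $\phi\in\Phi$.

**Proof.** Treating positive and negative parts separately, we may assume $U,U'\ge0$. Write $\tilde E(\cdot)=E(U\,\cdot)$ and $X=X_{n+1}$. Under $\tilde E$ the variable $X$ can still be integrated out against $P$.

Fix an ordering of $\mathcal F$, let $\hat f$ be the first maximizer of $\mathbb S_n+b$, and put

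$$\zeta=\hat f(X),\qquad D=T_{n+1}-T_n-\zeta\ge0.$$

**Claim 1.** For every drift, $\tilde ED\le\beta$. Moreover $|\tilde E(H\zeta)|\le2\beta\|H\|_\infty$ for every bounded symmetric function $H$ of $X_1,\ldots,X_{n+1}$.

**Proof.** The first maximizer $\hat g$ of $\mathbb S_{n+1}+b$ is symmetric in the observations, so

$$E\{U'H\hat g(X)\}=E\{U'H\,\mathbb S_{n+1}(\hat g)\}/(n+1).$$

Hence $|\tilde E\{H\hat g(X)\}|\le\beta\|H\|_\infty$. Now $0\le D\le\hat g(X)-\zeta$ and $\tilde E\zeta=0$. Taking $H=1$ gives $\tilde E|\hat g(X)-\zeta|\le\beta$, and both assertions follow. □

Claim 1 does not allow $H$ to depend on $\hat f$. The next claim allows a certain dependence. Call $\rho:\mathcal F\to[-1,1]$ *regular* if

$$Pf^2\,|\rho(g)-\rho(f)|\le\Delta(f,g)\equiv P(|f|\,|g-f|)+P(g-f)^2,\qquad f,g\in\mathcal F.$$

**Claim 2.** If $\rho$ is regular and $\chi:R\to R$ satisfies $|\chi|\le1$ and $|\chi'|\le1$, then

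$$|\tilde E\{\rho(\hat f)\,\zeta\,\chi(T_n+\zeta)\}|\le111\beta.$$

**Proof.** For $0\le u\le1$, let $T_j^u$, $f^u$, $D^u$ denote $T_j$, $\hat f$, $D$ for the drift $b+u\rho$. Put $r(u)=\rho(f^u)$ and $G_j^u=T_j^u-T_j$, so that $|G_j^u|\le u$. Then

$$f^u(X)-\zeta=G_{n+1}^u-G_n^u-D^u+D.\tag{a}$$

Multiply (a) by $f^u(X)-\zeta$ and apply $\tilde E$. The term containing $G_n^u$ vanishes. Claim 1, used for both drifts, bounds the term containing $G_{n+1}^u$ by $4\beta$ and each of the last two by $2\beta$. Thus

$$\tilde E\,P(f^u-\hat f)^2\le8\beta.\tag{b}$$

Next we need a first-power bound. Since $T_n^v\ge T_n^u+(v-u)r(u)$, we have for all $u,v$

$$T_n^u\ge(\mathbb S_n+b+u\rho)(f^v)=T_n^v-(v-u)r(v)\ge T_n^u-(v-u)\{r(v)-r(u)\}.$$

So $r$ is nondecreasing. Using $f^v$ as a competitor in $T^u_{n+1}$, and then interchanging $u$ and $v$, we also obtain

$$|f^v(X)-f^u(X)|\le D^u+D^v+(v-u)\{r(v)-r(u)\}.\tag{c}$$

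Set

$$V=\int_0^1|f^u(X)-\zeta|\,du,\qquad\bar D=\int_0^1D^u\,du,\qquad\theta=\int_0^1\{r(u)-r(0)\}\,du.$$

For $s>0$, add the inequalities (c) along the points $u,u-s,\ldots,u-[u/s]s,0$, and integrate over $u$. This gives, at every sample point and for every $s>0$,

$$V\le D+2(1+1/s)\bar D+s\theta.$$

Choosing $s=|\zeta|/2$ when $\zeta\ne0$, we get $|\zeta|V\le D+6\bar D+\zeta^2\theta/2$. Hence

$$\tilde E|\zeta|V\le7\beta+\tfrac12\tilde E\zeta^2\theta.$$

On the other hand, regularity and (b) give

$$\tilde E\zeta^2\theta=\tilde E(\theta\,P\hat f^2)\le\int_0^1\tilde E\Delta(\hat f,f^u)\,du\le\tilde E|\zeta|V+8\beta.$$

All these quantities are finite. Therefore

$$\tilde E|\zeta|V\le22\beta,\qquad\tilde E\zeta^2\theta\le30\beta.\tag{d}$$

Now let $H_j=2\int_0^1G_j^u\,du$. It is symmetric in $X_1,\ldots,X_j$, and $|H_j|\le1$. From $ur(0)\le G_n^u\le ur(u)$ and from (a),

$$0\le H_n-r(0)\le2\theta,\qquad|H_{n+1}-H_n|\le2(V+\bar D+D).$$

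With $\chi_0=\chi(T_n+\zeta)$, write

$$r(0)\zeta\chi_0=\{r(0)-H_n\}\zeta\chi_0+(H_n-H_{n+1})\zeta\chi_0+H_{n+1}\zeta\{\chi_0-\chi(T_{n+1})\}+H_{n+1}\chi(T_{n+1})\zeta.$$

In the first term we may replace $\chi_0$ by $\chi_0-\chi(T_n)$ without changing the expectation. By (d) and claim 1, the four expectations under $\tilde E$ are at most $60\beta$, $48\beta$, $\beta$ and $2\beta$ in absolute value. □

**Claim 3.** There are regular functions $\rho_0,\rho_1,\ldots$ such that, for $\phi\in\Phi$, $f\in\mathcal F$ and $x\in R$,

$$P\phi(x+f)-\phi(x)=68\sum_{l=0}^\infty\rho_l(f)\,P\{f\,\phi^{(l+1)}(x+f)\}.\tag{e}$$

**Proof.** For complex $z$ with $|z|\le1$, let

$$p_f(z)=\sum_{j\ge0}\frac{Pf^{j+2}}{(j+2)!}z^j,\qquad q_f(z)=\sum_{j\ge0}\frac{Pf^{j+2}}{(j+1)!}z^j.$$

Since $e-2<3/4$, we have $|p_f|\le\frac34Pf^2$ and $|q_f|\ge\frac14Pf^2$. Put $c_f=p_f/q_f$, or $c_f=0$ if $Pf^2=0$. Then $c_f$ is analytic on the closed disc, $|c_f|\le3$, and $p_f=c_fq_f$.

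From $|Pg^{j+2}-Pf^{j+2}|\le(j+2)\Delta(f,g)$ we get $|p_f-p_g|\le2\Delta(f,g)$ and $|q_f-q_g|\le5\Delta(f,g)$. The identity

$$q_f(c_f-c_g)=p_f-p_g-c_g(q_f-q_g)$$

then yields $Pf^2|c_f-c_g|\le68\Delta(f,g)$. Define $\rho_l$ by $c_f(z)=68\sum_l\rho_l(f)z^l$. By Cauchy's estimates each $\rho_l$ is regular.

Since $Pf=0$, Taylor expansion gives

$$P\phi(x+f)-\phi(x)=\sum_{j\ge0}\frac{Pf^{j+2}}{(j+2)!}\phi^{(j+2)}(x),\qquad P\{f\phi^{(l+1)}(x+f)\}=\sum_{j\ge0}\frac{Pf^{j+2}}{(j+1)!}\phi^{(l+j+2)}(x).$$

The resulting double series in (e) converges absolutely, so (e) follows by comparing coefficients in $p_f=c_fq_f$. □

To finish the proof of the lemma, integrate out $X$ and use (e) with $x=T_n$ and $f=\hat f$. Claim 2 applies to the $l$th term with $\chi=2^l\phi^{(l+1)}$. Summing over $l$ gives $|\tilde E\{\phi(T_n+\zeta)-\phi(T_n)\}|\le K\beta$. Finally, $\tilde E|\phi(T_{n+1})-\phi(T_n+\zeta)|\le\tilde ED\le\beta$. □

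We close the section with three examples.

**Example 1.** *The rate $n^{-1/2}$ is exact.* Let $\mathcal F=\{f\}$, where $f=\pm1$ with equal probabilities. Then $\|\mathbb S_j\|$ has the parity of $j$, so the left side of (2) is at least $n^{-1/2}Pr(N_n-n\text{ is odd})$.

**Example 2.** *Both terms in (1) are needed.* Let $\mathcal F=\{1_L\}$ with $P(L)=1/(2k)$. The variables $\mathbb S_n(1_L)$ and $\mathbb S_{n+k}(1_L)$ lie on translates of the integers at distance $1/2$ from each other, while $k\alpha_{n+k}\to0$ as $n\to\infty$.

Next let $P$ be uniform on $d$ points, and let $\mathcal F$ consist of the indicators of sets of at most $n+k$ points. As $d\to\infty$, $\|\mathbb S_j\|\to j$ for $j\le n+k$. The distance between the norms therefore tends to $k$, while $\mu_k\le1$.

**Example 3.** *Inequality (2) comes neither from a coupling of the processes nor from Gaussian approximation.* In both of the following cases the right side of (2) is at most $Kn^{-1/2}$.

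First let $P$ be uniform on the $2d$ signed coordinate vectors of $R^d$, and let $\mathcal F$ be dense in the linear functionals of Euclidean norm one. Then $\mathbb S_n$ has at most $n$ nonzero coordinates. For $d$ large, $\mathbb S_{N_n}$ has at least $n+\sqrt n$ coordinates equal to $\pm1$ with probability bounded away from zero. On that event $\|\mathbb W_n-\mathbb X_n\|\ge n^{-1/4}$, under any coupling.

Next let $P$ be uniform on $d$ points and $\mathcal F=\{n^{-1/2}1_L:\#L\le n\}$. As $d\to\infty$ we have $\|\mathbb X_n\|\to1$. But the norm of the $P$-Brownian bridge has mean at most $\{2n\log(2d)/d\}^{1/2}$, which tends to $0$.

**Remarks:** The Poissonized process goes back to Kac (1949). For accompanying Poisson laws in Banach spaces see Araujo and Giné (1980), and for rates of approximation see Bakštys and Paulauskas (1986).

Claim 1 is the leave-one-out argument of learning theory; see Mukherjee, Niyogi, Poggio and Rifkin (2006). Stability of empirical maximizers over Donsker classes was studied by Caponnetto and Rakhlin (2006). Playing a forward martingale against a backward one is in the spirit of Lyons and Zheng (1988), and (e) in claim 3 solves an equation of the kind used by Stein (1986). The difficulty here is that the solution depends on the law of the random maximizer, whose variance may be arbitrarily small. Claim 2 deals with this.

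## 2. Probabilities of bands

A Wasserstein bound controls quantiles only on average over the level. We now treat individual probabilities. For $t>0$, let $\mathcal C_t$ be the collection of bands

$$C=\{x\in l^\infty(\mathcal F):-c_-(f)\le x(f)\le c_+(f)\text{ for all }f\in\mathcal F\},\qquad t\le c_\pm(f)\le\infty.$$

It includes all balls about the origin of radius at least $t$. Let $\mathcal H$ be the symmetric convex hull of $\mathcal F$, and let $\mathcal H_\delta=\{h\in\mathcal H:Var_P(h)<\delta\}$. Suprema over these classes may be restricted to rational combinations, so they are measurable.

**Theorem 2.** A. Suppose that $F\le1$, and that $t>0$, $0<\delta\le1$ and $n\ge1$ satisfy

$$E\|\mathbb S_{[\delta n]}\|_{\mathcal F}\le t\sqrt n/8,\qquad E\|\mathbb S_n\|_{\mathcal H_\delta}\le t\sqrt n/8.\tag{1}$$

Then, for all $m\ge0$,

$$\sup_{C\in\mathcal C_t}|Pr(n^{-1/2}\mathbb S_m\in C)-Pr(\mathbb X_n\in C)|\le K(t,\delta)\Big(\frac1{\sqrt n}+\frac{|m-n|}n\Big).\tag{2}$$

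For $m\ge1$ the same holds with $\mathbb X_m$ in place of $n^{-1/2}\mathbb S_m$.

B. If $\mathcal F$ is $P$-Donsker and $F$ is bounded, then for every $t>0$ both versions of (2) hold for all $n$, with a constant depending only on $\mathcal F$, $P$ and $t$. In particular,

$$\sup_{C\in\mathcal C_t}|Pr(\mathbb W_n\in C)-Pr(\mathbb X_n\in C)|=O(n^{-1/2}).\tag{3}$$

We use two concentration inequalities, both found in Boucheron, Lugosi and Massart (2013). First, suppose that a function $Z$ of $r$ independent variables changes by at most $2$ when one variable is changed. The Efron–Stein and bounded differences inequalities give

$$Var\,Z\le r,\qquad Pr(Z-EZ>u)\le e^{-u^2/(2r)},\quad u>0.\tag{4}$$

Second, let $Z$ be the norm of $\mathbb S_r$ over a countable class of centered functions with $|h|\le1$ and $Ph^2\le s$. Bousquet's (2002) form of Talagrand's inequality implies

$$Pr\big(Z\ge2EZ+\sqrt{2rsx}+2x\big)\le e^{-x},\quad x>0.\tag{5}$$

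We first treat classes whose convex hull stays away from zero. A symmetric class is never of this kind. But once most of the sample is known, the functions which can still reach the boundary of the band usually do form such a class.

**Lemma 2.** Let $\mathcal G$ be a nonempty standard class such that $P|h|\ge\gamma>0$ for every $h$ in its convex hull. Let $c:\mathcal G\to R$, $y\in R$, $r\ge1$, $k\ge0$, and $\alpha=r^{-1}E\|\mathbb S_r\|_{\mathcal G}$. Then

$$|Pr(\mathbb S_{r+k}\le c+y\text{ on }\mathcal G)-Pr(\mathbb S_r\le c\text{ on }\mathcal G)|\le\frac K{\gamma^3}\Big\{\Big(1+|y|+\frac k{\sqrt r}\Big)\alpha+\frac kr\Big\}.$$

**Proof.** By the Hahn–Banach theorem in $L_1(P)$, there is $v_0$ with $|v_0|\le1$ and $P(gv_0)\ge\gamma$ for all $g\in\mathcal G$. Put $v=(v_0-Pv_0)/2$, $\eta=\gamma/2$ and $\lambda_g=\eta/P(gv)\in(0,1]$. Let

$$T_j=\max_{g\in\mathcal G}\lambda_g\{\mathbb S_j(g)-c(g)\}.$$

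This is a supremum with drift over the standard class $\{\lambda_gg\}$. Each member $f$ of that class has $P(fv)=\eta$, and hence $Pf^2\ge\eta^2$. The event $\{\mathbb S_j\le c\}$ equals $\{T_j\le0\}$, and $\{\mathbb S_j\le c+y\}$ lies between $\{T_j\le-|y|\}$ and $\{T_j\le|y|\}$.

Fix $j\ge r$, and let $\zeta$ and $D$ be as in lemma 1 for the step from $j$ to $j+1$. Claim 1 applies with $U=U'=1$ and $\beta\le\alpha$. For $s\in R$, let $w(x)$ be $x-s$ truncated to $[-2,2]$. Since $w$ is nondecreasing,

$$\eta^2Pr(|T_j-s|\le1)\le E\,\zeta\{w(T_j+\zeta)-w(T_j)\}\le E\,\zeta w(T_{j+1})+ED\le5\alpha.\tag{a}$$

Thus replacing $y$ by $0$ costs at most $K(1+|y|)\alpha/\eta^2$. It also follows from (a) that $E(1+|T_j|)^{-3}\le K\alpha/\eta^2$.

Let $\phi\in\Phi$ be the convolution of $x\mapsto x^+$ with $\kappa$. Since $\phi'$ is the distribution function of $\kappa$,

$$|\phi(x+u)-\phi(x)-u1_{[x>0]}|\le K(1+|x|)^{-3},\qquad|u|\le1.$$

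Put $a_j=E\{v(X_j)\phi(T_j)\}$. Given $X_1,\ldots,X_j$, the variable $v(X_{j+1})$ has mean $0$ and $v(X_{j+1})\zeta$ has mean $\eta$. Therefore

$$|a_{j+1}-\eta\,Pr(T_j>0)|\le ED+KE(1+|T_j|)^{-3}\le K\alpha/\eta^2.\tag{b}$$

Now let $U_j=\mathbb S_j(v)/j$. By exchangeability,

$$a_{j+1}-a_j=E\,U_j\{\phi(T_{j+1})-\phi(T_j)\}.$$

Apply lemma 1 with $U=U_j$ and $U'=U_{j+1}$. We have $|U'-U|\le2/(j+1)$ and $EU'^2\le1/(j+1)$. The Cauchy–Schwarz inequality and the variance bound in (4) then give

$$|a_{j+1}-a_j|\le K(\alpha/\sqrt r+1/r).$$

Sum this over $r<j\le r+k$, and use (b) at $j=r$ and $j=r+k$. □

**Proof of theorem 2.** In the proof of A, constants may depend on $t$ and $\delta$. Center the functions, and put

$$k=|m-n|,\qquad z=t\sqrt n,\qquad\epsilon=n^{-1/2}+k/n.$$

We may assume that $\delta n\ge2$, $z\ge16$ and $k\le\delta n/4$, since otherwise (2) is trivial. Let $z'=z$ for the first version of (2), and $z'=t\sqrt m$ for the second. In both cases $|z'-z|\le tk/\sqrt n\le z/4$.

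The functions $\pm tf/c_\pm(f)$ belong to $\mathcal H$. By monotone convergence it therefore suffices to show that $|EI|\le K\epsilon$ for every finite $\mathcal G\subset\mathcal H$, where

$$I=1\{\mathbb S_m\le z'\text{ on }\mathcal G\}-1\{\mathbb S_n\le z\text{ on }\mathcal G\}.$$

Let $r_j=[2^{-j}\delta n]$ for $1\le j\le J$, where $J$ is the last index with $r_J\ge1$. Then $r_J=1$ and $r_j\ge2^{-j-1}\delta n$. Put

$$n_j=(m\wedge n)-r_j,\qquad\mathbf A_j=\sigma(X_1,\ldots,X_{n_j}),\qquad\mathcal G_j=\{g\in\mathcal G:\mathbb S_{n_j}(g)>z/2\}.$$

Define $I_j$ like $I$, with $\mathcal G_j$ in place of $\mathcal G$. Let $\gamma_j$ be the larger of $n^{-1/2}$ and the minimum of $P|h|$ over the convex hull of $\mathcal G_j$. If $\mathcal G_j$ is empty, then $I_j=0$ and we set $\gamma_j=1$.

For $i\le j$, apply lemma 2 to $\mathcal G_i$ conditionally on $\mathbf A_j$, with $r=r_j$ and $|y|=|z'-z|$. By (1), $\alpha\le z/(8r_j)$. We obtain

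$$|E(I_i\mid\mathbf A_j)|\le K4^j\gamma_i^{-3}\epsilon,\qquad i\le j.\tag{a}$$

When $\gamma_i=n^{-1/2}$ the lemma may not apply, but then (a) is trivial.

Next we bound $\gamma_i$ from below. Suppose that $\gamma_i<s\le\delta$, which forces $s>n^{-1/2}$. Since $Ph^2\le P|h|$ on $\mathcal H$, some $h\in\mathcal H_s$ has $\mathbb S_{n_i}(h)>z/2$. But $E\|\mathbb S_{n_i}\|_{\mathcal H_s}\le z/8$ by (1). Choose $c_0>0$ with $\sqrt{2c_0}+2c_0\le t/4$. Then (5), with $x=c_0/s$, gives $Pr(\gamma_i<s)\le e^{-c_0/s}$. Hence

$$E\gamma_i^{-6}\le K.\tag{b}$$

It remains to select an index $i$ for which $I_i=I$ with high probability. For $i\le j$ put

$$R_{ij}=E\big(\|\mathbb S_{m\vee n}-\mathbb S_{n_i}\|\;\big|\;\mathbf A_j\big).$$

Since $k+r_i\le\delta n$, (1) gives $R_{ii}\le z/8$. Let $B_1$ be the sure event, and for $j\ge2$ let

$$B_j=\Big\{\max_{i<j}(R_{ij}-R_{i,j-1})>\frac z{16j^2}\Big\}\in\mathbf A_j.$$

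At most $2^{1-j}n$ observations are revealed at stage $j$. So (4), applied conditionally on $\mathbf A_{j-1}$, gives

$$Pr(B_j)\le j\exp\{-t^22^j/(1024j^4)\},\qquad j\ge2.\tag{c}$$

Let $\tau(j)$ be the largest $i\le j$ for which $B_i$ occurs, and let $\tau=\tau(J)$. No $B_j$ with $j>\tau$ occurs, so $R_{\tau J}\le3z/16$. By Jensen's inequality and $r_J=1$,

$$\|\mathbb S_{m\wedge n}-\mathbb S_{n_\tau}\|\le\|\mathbb S_{n_J}-\mathbb S_{n_\tau}\|+1\le R_{\tau J}+1\le z/4.$$

By (4), applied conditionally on $\mathbf A_J$,

$$Pr(\|\mathbb S_{m\vee n}-\mathbb S_{n_\tau}\|>z/4)\le\exp\{-z^2/(512(k+1))\}\le K\epsilon.$$

Off this event, every $g\in\mathcal G\setminus\mathcal G_\tau$ has $\mathbb S_m(g)\vee\mathbb S_n(g)\le3z/4\le z\wedge z'$. Thus $Pr(I\ne I_\tau)\le K\epsilon$.

The index $\tau$ is not a stopping time, but

$$I_\tau=I_1+\sum_{j=2}^J1_{B_j}(I_j-I_{\tau(j-1)}),$$

and both $B_j$ and $\tau(j-1)$ are $\mathbf A_j$-measurable. By (a), (b), (c) and the Cauchy–Schwarz inequality,

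$$|EI_\tau|\le K\epsilon\sum_{j=1}^J4^j\sum_{i\le j}E(1_{B_j}\gamma_i^{-3})\le K\epsilon\sum_{j=1}^Jj4^jPr(B_j)^{1/2}\le K\epsilon.$$

This proves A.

For B, scale so that $F\le1$. The class $\mathcal H$ is Donsker, so

$$\sup_nE\|\mathbb X_n\|<\infty,\qquad\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\|\mathbb X_n\|_{\mathcal H_\delta}=0;$$

see Van der Vaart and Wellner (1996), theorem 2.10.3 and section 2.3. Hence (1) holds for some $\delta$ and all large $n$. The remaining $n$ are covered by enlarging the constant. Averaging (2) over $m=N_n$ gives (3). □

**Remarks:** The rate in (3) is exact. In example 1, the law of $\|\mathbb W_n\|$ puts mass bounded away from zero on $O(\sqrt n)$ points of $(t,2t)$ at which $\|\mathbb X_n\|$ has no mass.

The restriction to a fixed $t>0$ cannot be dropped, even for the uniform empirical process. The band $C=\{x:x(1_{[0,1/n]})\ge-n^{-1/2}\}$ has $Pr(\mathbb X_n\in C)=1$, whereas $Pr(\mathbb W_n\in C)\to1-1/(2e)$. We have not treated unbounded envelopes in theorem 2.

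The closest earlier results are those of Zaitsev (1988) and of Götze and Zaitsev (2021), theorem 3. For symmetric summands and polyhedra with $p$ faces, the latter obtain the bounds $c(p)(n^{-1/2}+k/n)$ for $k$ additional summands and $c(p)n^{-1/2}$ for Poissonization. They ask for an extension to arbitrary convex sets. For convex sets in $R^d$ and one additional summand, Zaitsev (2023) obtains $O(n^{-1/2})$, with a constant depending on the law.

Theorem 2 gives an extension of this kind in a separable Banach space, for bounded centered summands satisfying the central limit theorem. It covers, uniformly, all closed convex sets containing the ball of radius $t$ about the origin. Indeed, each such set is a band over a countable subset of the dual unit ball, and $\delta$ in (1) can be chosen for the whole dual ball. Symmetry is not needed, but our constant depends on the law, while that of Götze and Zaitsev does not.

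One can also compare both processes with their Gaussian limit. This gives the rate $n^{-1/2}$ for sets with sufficiently smooth and regular boundaries; see Paulauskas and Račkauskas (1989). For $p$ functions of unit variance bounded by $B$, Chernozhukov, Chetverikov, Kato and Koike (2026) bound the Gaussian approximation error over rectangles by $KBn^{-1/2}\log(ep)$ times the expected Gaussian norm. They show that the factor $\log(ep)$ is necessary even when that expectation stays bounded. By (2), the comparison of two sample sizes involves no such factor. Their appendix C proves an anti-concentration inequality in terms of the expected maximum, of the type used in step (a) of lemma 2.

## 3. Efron's bootstrap and the Poissonized bootstrap

Let $\mathbb P_n$ be the empirical measure. Independently of the data, let $(M_{n1},\ldots,M_{nn})$ be multinomial with $n$ trials and equal cell probabilities, and let $Y_1,Y_2,\ldots$ be iid $Poisson(1)$. Put

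$$\mathbb X_n^\#=\frac1{\sqrt n}\sum_{i=1}^n(M_{ni}-1)\delta_{X_i},\qquad\mathbb W_n^\#=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-1)(\delta_{X_i}-\mathbb P_n).$$

Given the data, these have the laws of $\mathbb X_n$ and $\mathbb W_n$ with $P$ replaced by $\mathbb P_n$. A superscript $\#$ on $Pr$, $E$ or $d_1$ indicates conditioning on the data.

We use the theorem of Giné and Zinn (1990); see also Klaassen and Wellner (1992), theorem 3. For a countable Donsker class with $PF^2<\infty$, it states that almost surely $\mathbb X_n^\#$ converges weakly, given the data, to the $P$-Brownian bridge $\mathbb X$.

**Theorem 3.** Let $\mathcal F$ be $P$-Donsker. The following hold almost surely.

A. If $PF^q<\infty$ for some $q\ge2$, then
$$d_1^\#(\|\mathbb W_n^\#\|,\|\mathbb X_n^\#\|)=O(n^{-1/2+1/(2q)}).$$

B. If $F$ is bounded, then $d_1^\#(\|\mathbb W_n^\#\|,\|\mathbb X_n^\#\|)=O(n^{-1/2})$, and for every $t>0$
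$$\sup_{C\in\mathcal C_t}|Pr^\#(\mathbb W_n^\#\in C)-Pr^\#(\mathbb X_n^\#\in C)|=O(n^{-1/2}).$$

**Proof.** Center the functions under $P$. Almost surely, the conditional laws of $\|\mathbb X_n^\#\|$ are tight. Their variances are at most $K\mathbb P_nF^2$ by the Efron–Stein inequality. Hence $E^\#\|\mathbb X_n^\#\|=O(1)$, and the norms are uniformly integrable.

The centered envelope under $\mathbb P_n$ is at most $F+\mathbb P_nF$. So the bootstrap version of $\mu_l$ is at most $2(l\,\mathbb P_nF^q)^{1/q}$, and it is bounded if $F$ is. Corollary 1 now gives both Wasserstein bounds.

For the bands, scale so that $F\le1/2$. It suffices to show, for each rational $t>0$, that there is a fixed $\delta$ for which (2.1) holds under $\mathbb P_n$ for all large $n$. Choose $\delta_0\le1$ with $E\|\mathbb X\|_{\mathcal H_{2\delta_0}}<t/32$. Apply the Giné–Zinn theorem to the rational combinations in $\mathcal H$. Together with uniform integrability it gives, almost surely for all large $n$,

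$$E^\#\|\mathbb X_n^\#\|_{\mathcal H_{2\delta_0}}\le t/32.\tag{a}$$

A uniformly bounded Donsker class and the class of its squares are Glivenko–Cantelli (Van der Vaart and Wellner (1996), section 2.10). So $Var_{\mathbb P_n}(h)\to Var_P(h)$ uniformly on $\mathcal H$, almost surely. Thus (a) gives the second condition in (2.1) for every $\delta\le\delta_0$.

By total boundedness there is a finite $\mathcal F_0\subset\mathcal F$ such that each $f\in\mathcal F$ has $(f-f_0)/2\in\mathcal H_{2\delta_0}$ for some $f_0\in\mathcal F_0$. Let $\mathbb S_j^\#$ be the centered sum for a bootstrap sample of size $j$. Its expected norm over any class is nondecreasing in $j$, so (a) gives

$$E^\#\|\mathbb S^\#_{[\delta n]}\|\le t\sqrt n/16+(\delta n\,\#\mathcal F_0)^{1/2}.$$

This is at most $t\sqrt n/8$ for small $\delta$. Now average (2.2) over the Poisson sample size. □

**Remarks:** The bound in B is uniform, so the band may depend on the data. Suppose, for instance, that $\mathcal F$ is a bounded Donsker class containing a function of positive variance. Then the limit law of $\|\mathbb X_n\|$ has no atom at zero, and the two bootstrap $p$-values for the statistic $\|\mathbb X_n\|$ differ by $O_p(n^{-1/2})$.

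Theorem 3 compares the two bootstraps with each other. It gives no rate for the distance of either from the true sampling distribution. For results of that kind under entropy conditions, see Chernozhukov, Chetverikov and Kato (2016).

## 4. Random sample sizes

Theorem 4 of Klaassen and Wellner (1992) shows that a random sample size $\nu_n$ does not alter the limit of the empirical process when $\nu_n/n$ converges in probability to a positive random variable. Any dependence on the data is allowed there. For the rate, independence matters.

**Theorem 4.** Let $\mathcal F$ be $P$-Donsker with $F$ bounded, and let $t>0$. There is $K=K(\mathcal F,P,t)$ such that, for every $n\ge1$ and every positive integer-valued $\nu$ independent of the $X_i$,

$$d_1(\|\mathbb X_\nu\|,\|\mathbb X_n\|)+\sup_{C\in\mathcal C_t}|Pr(\mathbb X_\nu\in C)-Pr(\mathbb X_n\in C)|\le K\Big\{\frac1{\sqrt n}+E\Big(\Big|\frac\nu n-1\Big|\wedge1\Big)\Big\}.$$

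On the other hand, for the class of example 1 there are stopping times $\nu_n$ with $E|\nu_n/n-1|=O(n^{-1/2})$ and

$$\liminf_{n\to\infty}n^{1/4}d_1(\|\mathbb X_{\nu_n}\|,\|\mathbb X_n\|)>0.$$

**Proof.** Condition on $\nu=m$. If $m>2n$, the bound follows from $\sup_jE\|\mathbb X_j\|<\infty$. Otherwise use theorems 1 and 2, together with

$$E\|\mathbb X_m-n^{-1/2}\mathbb S_m\|\le|m/n-1|\,E\|\mathbb X_m\|.$$

For the second assertion, $S_j=\mathbb S_j(f)$ is a simple random walk. Let $h=\lceil n^{1/4}\rceil$, and let $\nu_n$ be the first $j\ge n$ at which $S_j$ is a multiple of $h$. Then $E(\nu_n-n\mid S_n)\le h^2/4$, and so

$$E\big|\,\|\mathbb X_{\nu_n}\|-n^{-1/2}|S_{\nu_n}|\,\big|\le n^{-3/2}E\{(|S_n|+h)(\nu_n-n)\}=O(n^{-1/2}).$$

Let $\phi(x)$ be the distance from $x$ to the multiples of $h/\sqrt n$. Then $\phi$ is 1-Lipschitz and $E\phi(\|\mathbb X_{\nu_n}\|)=O(n^{-1/2})$. In contrast,

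$$E\phi(\|\mathbb X_n\|)\ge\frac h{2\pi\sqrt n}E\{1-\cos(2\pi S_n/h)\}=\frac h{2\pi\sqrt n}\{1-\cos^n(2\pi/h)\}\sim\frac{n^{-1/4}}{2\pi}.\qquad\square$$

**Remarks:** The study of $\mathbb X_\nu$ for general $\nu$ goes back to Pyke (1968). For symmetric summands and polyhedra with a bounded number of faces, a bound of the form in theorem 4 is theorem 5 of Götze and Zaitsev (2021).

## References

Araujo, A. and Giné, E. (1980). *The Central Limit Theorem for Real and Banach Valued Random Variables.* Wiley, New York.

Bakštys, G. and Paulauskas, V. (1986). Approximation of distributions of sums of Banach-valued random elements by infinitely divisible laws, I. *Lithuanian Math. J.*, **26**.

Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press, Oxford.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

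Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *J. Mach. Learn. Res.*, **7**, 2565–2583.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.*, **126**, 3632–3651.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures. *Ann. Probability*, **18**, 851–869.

Götze, F. and Zaitsev, A. Yu. (2021). Convergence to infinite-dimensional compound Poisson distributions on convex polyhedra. arXiv:2109.11845.

Kac, M. (1949). On deviations between theoretical and empirical distributions. *Proc. Natl. Acad. Sci.*, **35**, 252–257.

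Klaassen, C. A. J. and Wellner, J. A. (1992). Kac empirical processes and the bootstrap. *Probability in Banach Spaces 8*, 411–429. Birkhäuser, Boston.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**, 249–271.

Mukherjee, S., Niyogi, P., Poggio, T. and Rifkin, R. (2006). Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Adv. Comput. Math.*, **25**, 161–193.

Paulauskas, V. and Račkauskas, A. (1989). *Approximation Theory in the Central Limit Theorem: Exact Results in Banach Spaces.* Kluwer, Dordrecht.

Pyke, R. (1968). The weak convergence of the empirical process with random sample size. *Proc. Cambridge Phil. Soc.*, **64**, 155–160.

Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics, Hayward.

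Van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zaitsev, A. Yu. (1988). Estimates for the closeness of successive convolutions of multidimensional symmetric distributions. *Probab. Th. Rel. Fields*, **79**, 175–200.

Zaitsev, A. Yu. (2023). Estimates of stability with respect to the number of summands for distributions of successive sums of i.i.d. vectors. *Zap. Nauchn. Sem. POMI*, **525**, 86–95.
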